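# Covering the Data Characterizes the Learnability of ReLU Networks with Two Hidden Layers, but Not with One

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which input distributions allow polynomial-size ReLU networks to be learned in polynomial time from noiseless examples. It suffices that polynomially many samples cover most of the distribution at inverse-polynomial resolution, since nearest-neighbor prediction then succeeds. At small depth, hardness was known only for particular families of distributions, and Kiani, Wang and Weber (2024) left the cases in between open.

We prove that for two hidden layers the covering condition is necessary for every distribution, assuming that Goldreich's generator is pseudorandom on expanders. For three hidden layers, any local pseudorandom generator with polynomial stretch suffices. The construction also shows that two hidden layers are hard to learn under Gaussian inputs even with label queries. The depth is optimal: we give distributions that cannot be covered but under which networks with one hidden layer are learnable. Finally, we settle the case of manifolds with reach of order $\sqrt d$, which the same authors left open.

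## 1 Introduction

Neural networks are hard to learn in the worst case, yet they are trained successfully in practice. A common explanation is the manifold hypothesis, which says that real inputs occupy a small, structured part of the ambient space.

Kiani et al. (2024) examined this explanation from a computational viewpoint. They showed that networks of constant depth are learnable whenever polynomially many samples form a fine net of the data. They also built curves in $[0,1]^d$ on which learning is hard. These curves have reach $d^\alpha$ with $\alpha<1/2$, where the reach is the largest radius within which projection onto the curve is unique.

Most distributions fall under neither result. The authors single out heterogeneous data, whose intrinsic dimension varies from place to place, and manifolds with reach $\Theta(\sqrt d)$. This leads to the following question:

> *"Is there an input distribution that makes shallow networks easy to learn when nearest-neighbor prediction fails?"*

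We show that the answer depends on depth. With two or more hidden layers it is no, under a cryptographic assumption and with no regularity condition on the distribution. With one hidden layer it is yes, unconditionally: a small component of the data can reveal the network on a high-dimensional component. For statistical query (SQ) algorithms this exception disappears on homogeneous data, which lets us resolve the question about reach.

The main difficulty is that an arbitrary distribution may contain clusters of nearby points. These act like label queries, so hardness for uniformly random examples is not enough. We need a network whose entire table of values is pseudorandom. We obtain one by indexing grid cells with a Reed–Solomon code, whose symbols a single layer can read, and then deleting symbols at random until the remaining cells form an expander.

### 1.1 Related work

**Distribution-specific hardness.** The closest precedent is Kharitonov (1993). Assuming that factoring is hard, he showed that Boolean formulas and threshold circuits of large constant depth are hard to learn under every distribution on the cube that is not trivially learnable. Our characterization is a continuous counterpart at the smallest possible depth.

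For shallow networks, Shamir (2018) and Song et al. (2017) proved lower bounds for gradient methods and SQ algorithms under smooth or log-concave distributions. Daniely and Vardi (2021) derived hardness under Gaussian inputs from local pseudorandom generators, and Chen et al. (2022) reached two hidden layers. We borrow from Daniely and Vardi the device of making the network vanish near cell boundaries. Our SQ bound combines periodic neurons, as in Shamir (2018), with the pairwise independence argument used by Chen et al. (2022).

**Label queries.** Chen et al. (2021) learn any network with one hidden layer from queries under Gaussian inputs. Daniely and Granot (2023) extract networks with two hidden layers under structural and general position assumptions. Chen et al. (2022) prove hardness with queries at a larger constant depth, and we lower that depth to two. Our algorithm for one hidden layer adapts the method of Chen et al. (2021), which takes differences of local affine pieces. Medvedev et al. (2026) discuss how a training distribution can play the role of non-adaptive queries.

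### 1.2 Notations

We write $\sigma(t)=\max(t,0)$, $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $B_d$ for the unit ball of $\mathbb R^d$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide constant factors. In the proofs of Theorem 1 and its corollaries, these constants may depend on the exponent $s$.

## 2 Learning a Network under a Fixed Distribution

**Model.** A network with $L$ hidden layers is a function
$$f=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R$$
with affine maps $A_i$. It has *size* $S$ if it has at most $S$ hidden neurons and all weights and biases lie in $[-S,S]$.

Fix a family $\mathcal D=(D_d)$, where $D_d$ is a distribution on $B_d$. Any domain of polynomial diameter can be rescaled to this one. The learner receives $d,S,\varepsilon$, examples $(x_i,f(x_i))_{i\le M}$ and a test point $x$, with all inputs drawn independently from $D_d$. It reads polynomially many bits of each number and returns a prediction $\hat y$. Its *risk* is $\mathbb E(\hat y-f(x))^2$.

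Networks with $L$ hidden layers are *learnable under* $\mathcal D$ if some learner running in time $\mathrm{poly}(d,S,1/\varepsilon)$ has risk at most $\varepsilon$ on every such network of size $S$. Improper learners are allowed.

**Learning method.** The mass left uncovered by $M$ samples at radius $r$ is
$$\mu_D(M,r)=\mathbb P\Big(\min_{i\le M}\|x-x_i\|>r\Big).$$
We call $\mathcal D$ *coverable* if $\mu_{D_d}(M,r)\le r$ for some $M=\mathrm{poly}(d,1/r)$ and all $d$ and $r\in(0,1]$. This is the "efficiently sampleable" condition of Kiani et al. (2024), without the requirement of a manifold.

A network of size $S$ is $\Lambda$-Lipschitz with $\Lambda=(dS)^{O(L)}$. Predicting the label of the nearest example therefore has risk at most
$$\Lambda^2\big(r^2+4\mu_D(M,r)\big).\tag{2.1}$$
Thus coverable families allow learning at every fixed depth.

## 3 Main Results

### 3.1 Notation and Assumptions

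A sequence of maps on $\{0,1\}^\lambda$ is *pseudorandom* if circuits of size $\mathrm{poly}(\lambda)$ have negligible advantage in distinguishing its output on a uniform seed from a uniform string.

A $K$-hypergraph on $[\lambda]$ is a list of edges, each an ordered $K$-tuple of distinct vertices. It is an *expander* if any $t\le\lambda^{0.99}$ edges contain at least $0.9Kt$ vertices. Given a predicate $P:\{0,1\}^K\to\{0,1\}$, the generator of Goldreich (2000) maps $z\in\{0,1\}^\lambda$ to the list of values $P(z_E)$ over the edges $E$.

**Assumption 1.** *For every $a>1$ there are infinitely many $K$ admitting a predicate $P$ for which Goldreich's generator is pseudorandom on every sequence of $K$-hypergraphs that are expanders with at most $\lambda^a$ edges.*

This is the expander-based assumption studied by Applebaum and Raykov (2016), restricted to constant arity and polynomial stretch. Since the worst expander can be chosen for each $\lambda$, the bound on the advantage is uniform over expanders.

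**Assumption 2.** *For every $a>1$ there are a constant $\ell$ and a pseudorandom sequence of maps from $\lambda$ bits to at least $\lambda^a$ bits in which each output bit depends on $\ell$ input bits.*

**Remark 1.** Assumption 2 is the standard existence of local generators with polynomial stretch. Assumption 1 is stronger because it concerns every expander. Statements of that kind can fail at quasi-polynomial stretch (Oliveira et al., 2019), although we know of no refutation in the regime used here. We therefore give a result under each assumption.

### 3.2 A lower bound for every distribution

**Theorem 1.** *Let $L=2$ under Assumption 1, or $L=3$ under Assumption 2. For every integer $s\ge1$ there is a constant $C$ such that the following holds for all large $n$.*

*Let $d,M\le n^s$, let $r\in[n^{-s},1]$, and let $D$ be any distribution on $B_d$. For every randomized circuit of size $n^s$ that predicts from $M$ examples, there is a network $f:\mathbb R^d\to[0,1]$ with $L$ hidden layers and size $Cn^2/r$ on which its risk is at least*
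$$\frac{\mu_D(M,r)}{Cn}-n^{-s}.$$

The exponent of $n$ in the size of the network does not depend on $s$. This gives the characterization.

**Corollary 1.** *Fix $L\ge2$ under Assumption 1, or $L\ge3$ under Assumption 2. Networks with $L$ hidden layers are learnable under $\mathcal D$ if and only if $\mathcal D$ is coverable.*

**Remark 2.** Theorem 1 also bounds the sample size of efficient learners. Suppose that every ball of radius $r$ has mass $O(r^j)$, as on a fixed $j$-dimensional manifold. Fix $\eta\in(0,1)$ and take $n\approx S^{\eta/3}$ and $r=S^{\eta-1}$. Then a polynomial-time learner needs $\Omega(S^{(1-\eta)j})$ examples to reach risk $S^{-\eta}$, although the network has only $O(dS+S^2)$ parameters.

A learner with *label queries* may also request values of $f$, to polynomially many bits, at points it chooses before seeing the test point.

**Corollary 2.** *Under Assumption 1, networks with two hidden layers are not learnable under $\mathcal N(0,I_d)$, even with label queries.*

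### 3.3 Networks with one hidden layer

The results of this section are unconditional. The first shows that Corollary 1 fails for $L=1$.

**Theorem 2.** *There is a coverable family $(H_d)_{d\ge4}$ with the following property. For every family $(D_d)$ supported in the balls of radius $1/(2\sqrt d)$ around the origin, networks with one hidden layer are learnable under $\frac12(D_d+H_d)$.*

If $D_d$ is uniform on the sphere of that radius, every ball of radius $1/(8\sqrt d)$ has $D_d$-mass $e^{-\Omega(d)}$. The mixture is then not coverable.

Heterogeneity is essential to this example, at least for SQ algorithms. Such an algorithm submits functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E\phi(x,f(x))$ up to an error $\tau$. Let $\kappa_D(r)=\mathbb P(\|x-x'\|\le r)$ for independent $x,x'\sim D$.

**Theorem 3.** *Let $D$ be any distribution on $B_d$, and let $r\in(0,1]$, $\ell\ge1$ and $\tau\le1/24$. Suppose that an SQ algorithm with $q$ queries reaches mean squared error below $1/24$, with probability $2/3$, on every network with one hidden layer and size $C\ell\sqrt d/r$, where $C$ is a universal constant. Then*
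$$\frac{q+1}{\tau^2}\ge\frac1{7\big(\kappa_D(r)+e^{-\ell^2}\big)}.$$

Call $\mathcal D$ *homogeneous* if there is a polynomial $p$ such that, for each $r\le1/p(d)$, all balls of radius $r$ centered in the support have the same mass up to a factor $p(d)$. This includes closed manifolds of fixed dimension with inverse-polynomial reach and polynomial density ratio. Indeed, in dimension $j$, balls whose radius $r$ is at most a quarter of the reach have volume $\Theta_j(r^j)$ (Aamari and Levrard, 2019).

**Corollary 3.**

1. *If $\mathcal D$ is homogeneous and networks with one hidden layer are SQ learnable with polynomial $q$ and $1/\tau$, then $\mathcal D$ is coverable.*
2. *For all large even $d$, there is a smooth closed curve in $[0,1]^d$ with reach at least $\sqrt d/600$ and the following property. Under its uniform distribution, SQ learning of networks with one hidden layer and size $O(d)$ requires $(q+1)/\tau^2\ge e^{\Omega(d)}$.*

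## 4 Proof of Theorem 1

We first project the data onto a random grid. We then place a pseudorandom table on the grid, and finally turn a learner into a distinguisher. Throughout, $n$ is large in terms of $s$.

### 4.1 A random grid

Set $k=4s$, $R=\lceil n^2/r\rceil+1$ and $\mathcal C=\{-R,\dots,R\}^k$. We call the points of $\mathcal C$ *cells*, and note that $|\mathcal C|\le n^{k(s+3)}$.

Let $W\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,n^2/r^2)$ entries, let $b$ be uniform in $[0,1)^k$, and put $\xi(x)=Wx+b$. For a constant $\theta\in(0,1/4]$, define
$$\Delta(\xi)=\sum_{i\le k}\operatorname{dist}(\xi_i,\{-R,\dots,R\}),\qquad \psi(x)=\sigma\big(1-\Delta(\xi(x))/\theta\big).$$
If $\psi(x)>0$, there is a unique cell $c(x)$ with $\|\xi(x)-c(x)\|_1<\theta$. Given a set $\mathcal L\subseteq\mathcal C$ of *live* cells and a table $y\in\{0,1\}^{\mathcal L}$, let
$$f_y(x)=\begin{cases}\psi(x)\,y_{c(x)}&\text{if }\psi(x)>0\text{ and }c(x)\in\mathcal L,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

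**Proposition 1.** *There are a constant $\theta$, a random set $\mathcal L$ and a random map $Y:\{0,1\}^\lambda\to\{0,1\}^{\mathcal L}$, independent of $(W,b)$, with the following properties.*

1. *Each cell is live with probability at least $1/n$.*
2. *Except with probability $2n^{-s-1}$ over $(\mathcal L,Y)$, circuits of any fixed polynomial size in $n$ distinguish $Y(z)$, for uniform $z$, from a uniform table with advantage at most $1/4$.*
3. *If all entries of $W$ lie in $[-n^2/r,n^2/r]$, then every $f_{Y(z)}$ is a network with $L$ hidden layers and size $O(R)$.*

We prove this for $L=2$ now, and for $L=3$ in Section A.

### 4.2 A pseudorandom table in two hidden layers

Apply Assumption 1 with $a=9k^2(s+3)$, taking $K$ large in terms of $s$, and let $P$ be the predicate. Set
$$\lambda=K\lfloor n^{1/(8k)}/K\rfloor,\qquad \theta=K^{-k}/4,\qquad w_j=(1,j,\dots,j^{k-1})\quad(j\in[K]).$$
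Then $n^{1/(9k)}\le\lambda\le n^{1/(8k)}$ and $|\mathcal C|\le\lambda^a$.

The *symbols* of a cell $c$ are the $K$ pairs $(j,\langle w_j,c\rangle)$. They list values of a polynomial of degree less than $k$, so any $k$ of them determine $c$. This is the polynomial design of Nisan and Wigderson (1994).

Keep each symbol independently with probability $n^{-1/K}$, and declare a cell live if all its symbols are kept. This gives property 1.

Split $[\lambda]$ into $K$ equal blocks, and give each symbol $(j,h)$ an independent uniform address $\pi(j,h)$ in block $j$. A live cell defines an edge and an output bit by
$$E(c)=\big(\pi(j,\langle w_j,c\rangle)\big)_{j\le K},\qquad Y(z)_c=P(z_{E(c)}).$$
Property 2 follows from Assumption 1 and the next lemma.

**Lemma 1.** *The edges $E(c)$, $c\in\mathcal L$, form an expander with probability at least $1-2n^{-s-1}$.*

*Proof.* For a set $T$ of cells, let $N(T)$ be its set of symbols. Call $T$ *bad* if $|N(T)|<0.95K|T|$.

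**Structure of minimal bad sets.** Let $T$ be bad and minimal under inclusion, with $t=|T|\le\lambda$. For each $c\in T$, minimality gives
$$|N(T)|\ge|N(T\setminus\{c\})|\ge0.95K(t-1).\tag{4.2}$$
Hence fewer than $0.95K$ symbols belong to $c$ alone, and more than $K/20$ are shared with other cells of $T$.

Assign each shared symbol of $c$ to one other cell that contains it. No cell receives more than $k-1$ symbols. Thus $c$ has $m=\lfloor K/(20k)\rfloor$ distinct *partners* in $T$, each sharing a different symbol with it. In particular, $t>m$.

**Counting minimal bad sets.** Let $p=1/(8k(s+3))$, and mark each cell of $T$ independently with probability $p$. For $K$ large, a given cell has fewer than $k$ marked partners with probability at most $p$. Let $U$ consist of the marked cells together with the cells having fewer than $k$ marked partners. For some outcome, $|U|\le2pt$.

Every cell outside $U$ shares $k$ distinct symbols with cells of $U$. It is therefore determined by $k$ pairs, each consisting of a position in $[K]$ and a member of $U$. Summing over the possible sizes of $U$, the number of minimal bad sets of size $t$ is at most
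$$t\,|\mathcal C|^{2pt}(Kt)^{kt}\le\big(2\,n^{1/4}K^kn^{1/8}\big)^t\le n^{t/2}.$$

By (4.2), all cells of such a set are live with probability at most $n^{-0.95(t-1)}$. Every bad set contains a minimal one. So $\mathcal L$ contains a bad set of size at most $\lambda$ with probability at most
$$\sum_{t>m}n^{0.95-0.45t}\le n^{-s-1},$$
provided $K$ is large.

**Control of the addresses.** Fix $\mathcal L$ with no such bad set, and take $T\subseteq\mathcal L$ of size $t\le\lambda^{0.99}$. Reveal the addresses of $N(T)$ one at a time. Each block receives at most $t$ symbols, so each address repeats an earlier one with conditional probability at most $Kt/\lambda\le K\lambda^{-0.01}$.

Expansion can fail for $T$ only if there are more than $Kt/20$ repeats. This has probability at most $2^{Kt}(K\lambda^{-0.01})^{Kt/20}$. A union bound over $T$ gives
$$\sum_{t\ge1}\Big(n^{k(s+3)}(2K)^K\lambda^{-K/2000}\Big)^t\le n^{-s-1},$$
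again for $K$ large, because $\lambda\ge n^{1/(9k)}$. ∎

**The network.** For $j\in[K]$ and $u\in\{0,1\}$, define a piecewise linear function $g_{j,u}:\mathbb R\to[0,1]$ as follows. For each symbol $(j,h)$, it equals $0$ on $[h-\frac14,h+\frac14]$ if the symbol is kept and $z_{\pi(j,h)}=u$. It equals $1$ on that interval otherwise. Interpolate linearly between these intervals and extend by constants.

We claim that, with $\xi=\xi(x)$,
$$f_{Y(z)}(x)=\sum_{v\in P^{-1}(1)}\sigma\Big(1-\frac{\Delta(\xi)}\theta-\sum_{j\le K}g_{j,v_j}(\langle w_j,\xi\rangle)\Big).\tag{4.3}$$
If $\Delta(\xi)\ge\theta$, both sides vanish. Otherwise $|\langle w_j,\xi-c(x)\rangle|\le1/4$ for every $j$, so the inner sum is a nonnegative integer. It is zero exactly when $c(x)$ is live and $v=z_{E(c(x))}$. In that case the term equals $\psi(x)$, and otherwise it equals zero. This proves (4.3).

Each $g_{j,u}$, and each summand of $\Delta$, has bounded slopes and $O(R)$ breakpoints of magnitude $O(R)$. It is therefore an affine combination of $O(R)$ ReLUs with parameters $O(R)$. Its argument is affine in $x$, with coefficients $O(R)$. Hence (4.3) has $O(R)$ neurons in the first hidden layer and at most $2^K$ in the second. This proves property 3.

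### 4.3 From a learner to a distinguisher

Let $\omega=(x_1,\dots,x_M,x,W,b,\mathcal L,Y)$. Let $\mathcal G$ be the event that the bound on $W$ in property 3 and the conclusion of property 2 both hold. It does not depend on the data, and
$$\mathbb P(\mathcal G^c)\le2kd\,e^{-n^2/2}+2n^{-s-1}\le n^{-s}.$$
Let $\mathcal E$ be the event that $\psi(x)\ge1/2$, the cell $c(x)$ is live, and $\|\xi(x_i)-\xi(x)\|_\infty>1$ for all $i$.

**Probability of $\mathcal E$.** Fix data with $\min_i\|x-x_i\|>r$. Each coordinate of $W(x-x_i)$ is Gaussian with standard deviation at least $n$, so
$$\mathbb P(\|W(x-x_i)\|_\infty\le1)\le n^{-k}.$$
Also $\|Wx\|_\infty\le n^2/r$ except with probability $2ke^{-n^2/2}$. Since $M\le n^s$, with probability at least $1/2$ the separation condition holds and the integer point nearest to $\xi(x)$ is a cell for every $b$.

Given $W$, the point $\xi(x)$ is uniform modulo $\mathbb Z^k$. Thus $\Delta(\xi(x))\le\theta/2$ with probability $\theta^k/k!$. By property 1,
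$$\mathbb P(\mathcal E)\ge\frac{\theta^k}{2\,k!\,n}\,\mu_D(M,r).\tag{4.4}$$

**The distinguisher.** Fix $\omega\in\mathcal G\cap\mathcal E$. On input $y$, a circuit runs the learner with labels $f_y(x_i)$. It guesses that $y_{c(x)}=1$ exactly when $\hat y\ge1/4$, and accepts if the guess is correct. By (4.1), every bit read by the learner is a constant or a function of one entry of $y$. The circuit therefore has polynomial size, even if $D$ cannot be sampled efficiently.

On $\mathcal E$, no label depends on $y_{c(x)}$, so a uniform table is accepted with probability $1/2$. By property 2, the guess is wrong with probability at least $1/4$ when $y=Y(z)$. Since $f_y(x)$ is either $0$ or at least $1/2$, a wrong guess has squared error at least $1/16$. Averaging over $\omega$ and $z$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(\hat y-f_{Y(z)}(x))^2\big]\ge\frac{\mathbb P(\mathcal E)-\mathbb P(\mathcal G^c)}{64}.$$
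Some choice of $(W,b,\mathcal L,Y,z)$ satisfying $\mathcal G$ has at least this risk. Property 3 and (4.4) complete the proof. ∎

## 5 Conclusion

Under Assumption 1, an input distribution makes networks with two hidden layers learnable exactly when nearest-neighbor prediction already learns them. Any other guarantee of efficient learning at this depth must also restrict the target network. With one hidden layer, a coverable component of the data can make the rest learnable.

Two questions remain. One is whether Assumption 2 suffices for two hidden layers. The other is to characterize the heterogeneous distributions under which one hidden layer is learnable.

# Supplementary Material

Section A proves Proposition 1 for three hidden layers, and Section B proves Corollaries 1 and 2. Sections C and D treat one hidden layer.

## A Three hidden layers

Make every cell live, and set $\theta=1/4$ and $\lambda=\lfloor n^{1/k}\rfloor$. Assumption 2 gives a generator of constant locality $\ell$ whose output contains $2R+1$ blocks $G_{-R},\dots,G_R$ of $\lambda$ bits each. Let $Y(z)_c$ be the first bit of
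$$G_{c_1}\circ\cdots\circ G_{c_k}(z).$$
This is the tree construction of Goldreich et al. (1986). Replace the generator's outputs by uniform strings one node at a time, starting from $z$. There are polynomially many nodes, so the whole table is pseudorandom. Properties 1 and 2 follow.

Unfold the computation of $Y(z)_c$ as a complete $\ell$-ary formula of depth $k$. Each node carries an index in $[\lambda]$, and the root carries the index $1$. At depth $i<k$, the node's index and $c_{i+1}$ determine its truth table and its children's indices. A leaf with index $u$ holds $z_u$. Therefore
$$Y(z)_c=P(v_1(c),\dots,v_K(c)),$$
where $K$ is constant, the bits $v_j(c)$ list the truth tables and leaf values, and $P$ evaluates the formula.

Fix $j$ and a bit $u$. Split the event $v_j(c)\ne u$ according to the indices along the path to the relevant node. This writes its indicator as a sum of at most $\lambda^k\le n$ products $\prod_i\chi_i(c_i)$, with each $\chi_i$ taking values in $\{0,1\}$.

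Extend each $\chi_i$ to a piecewise linear function that is constant within distance $1/4$ of each integer in $[-R,R]$. Replace each product by
$$\sigma\Big(1-\sum_i\big(1-\chi_i(\xi_i)\big)\Big).$$
The resulting sum is nonnegative everywhere and equals $\mathbf 1\{v_j(c)\ne u\}$ when $\|\xi-c\|_1<\theta$. Using it in place of $g_{j,u}(\langle w_j,\xi\rangle)$ makes (4.3) valid again.

All the $\chi_i$ have the same breakpoints, so $O(R)$ first-layer neurons suffice. The second layer has $O(n)$ neurons, including one that passes on $\Delta\ge0$. The third has at most $2^K$. All parameters are $O(R)$, which proves property 3. ∎

## B Proofs of Corollaries 1 and 2

**Corollary 1.** Sufficiency is (2.1). For necessity, take a learner, fix $d$ and $r$, and let $n=\max(n_0,\lceil d/r\rceil)$ for a large constant $n_0$. With $S=n^4$ and $\varepsilon=n^{-3}$, the learner is a circuit of size $n^s$ using $M\le n^s$ examples, where $s\ge3$ depends only on the learner.

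The network in Theorem 1 is nonnegative, so it can be padded to any larger fixed depth with one neuron per layer. Its size is then at most $n^4$. Hence
$$\mu_{D_d}(M,r)\le Cn\,(n^{-3}+n^{-s})\le1/n\le r.$$
Since $M=\mathrm{poly}(d,1/r)$, the family is coverable. ∎

**Corollary 2.** Rescale the inputs to $\mathcal N(0,I_d/(2d))$. Then $\mathbb P(\|x\|\le1)\ge1/2$ and $\mathbb P(\|x-x'\|\le1/2)\le e^{-\Omega(d)}$. Suppose that a learner exists. Take $n=d$, $r=1/2$, $S=n^3$ and $\varepsilon=n^{-2}$, and choose $s\ge2$ so that the learner has circuit size at most $n^s$.

Use the construction of Section 4. Let $\mathcal E'$ be the event that $\psi(x)\ge1/2$ and $c(x)$ is live. The argument for (4.4) gives $\mathbb P(\mathcal E')\gtrsim1/n$.

Let $p_c$ be the mass of the inputs assigned to cell $c$. Two inputs at distance more than $r$ share a cell with probability at most $n^{-k}$, so
$$\mathbb E\sum_cp_c^2\le e^{-\Omega(d)}+n^{-4s}.$$

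The distinguisher answers queries through (4.1), storing $W$ and $b$ to sufficient precision. It reads one entry of $y$ per example or query. Let $\beta(\omega)$ be the probability, for uniform $y$, that it reads $y_{c(x)}$ in this way. Given the grid, the cells read are independent of $x$. By the Cauchy–Schwarz inequality,
$$\mathbb E\beta\le\Big(n^s\,\mathbb E\sum_cp_c^2\Big)^{1/2}\le n^{-s}.$$

On $\mathcal G\cap\mathcal E'$, a uniform table is accepted with probability at most $1/2+\beta$. For $y=Y(z)$, the guess is therefore wrong with probability at least $1/4-\beta$. Averaging as in Section 4.3 gives a network with risk $\Omega(1/n)-O(n^{-s})>\varepsilon$, a contradiction. ∎

## C Proof of Theorem 2

Multiply all inputs by $2\sqrt d$. The domain now has radius $2\sqrt d$, and $D_d$ is supported in $B_d$.

### C.1 The distribution $H_d$

For $n\in\{2,4,8,\dots\}$, let $\eta=n^{-C_0}$, where $C_0$ is a large universal integer. Draw $p$ uniformly from the ball of radius $\sqrt d$, and set $p'=p+\eta u$ with $u$ a uniform unit vector.

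Intersections of four halfspaces in $\mathbb R^{2d}$ have VC dimension $O(d)$. By uniform convergence, there is a list of $J=\mathrm{poly}(d,n)$ pairs $(p,p')$ in which the frequency of every such intersection is within $\eta^{3/2}$ of its probability. Fix this list.

Let $H_{d,n}$ be uniform on its points and their translates by $\eta^2e_1,\dots,\eta^2e_d$, and put
$$H_d=\sum_{n\in\{2,4,8,\dots\}}n^{-1}H_{d,n}.$$
All but $r/2$ of this mass lies on $\mathrm{poly}(d,1/r)$ atoms, so $(H_d)$ is coverable.

We use three elementary facts about $p$, valid with universal constants for $d\ge4$. Its one-dimensional marginal density, proportional to $(1-t^2/d)_+^{(d-1)/2}$, is bounded and Lipschitz. That density is bounded below on $[-3/2,3/2]$. Its two-dimensional marginal densities are bounded.

### C.2 Approximation by observable features

Let $f$ have one hidden layer and size $S$, and let $n$ be the least power of two above $3dS^3/\varepsilon$. On the domain we can write
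$$f=A+\sum_{i\le m}c_i|\ell_i|,\qquad \ell_i(x)=\langle w_i,x\rangle-b_i,\qquad\|w_i\|=1,\quad|b_i|\le2\sqrt d,$$
where $A$ is affine. The quantities $m$, $\sum_i|c_i|$, $\sup|f|$ and the Lipschitz constant of $f$ are all at most $n$.

Let $A_p$ be the affine function that agrees with $f$ at $p,p+\eta^2e_1,\dots,p+\eta^2e_d$.

**Lemma 2.** *On $B_d$, the function $f$ is uniformly within $1/n$ of an affine function plus a linear combination of the features $|A_{p'}-A_p|$ over the listed pairs. All coefficients are $n^{O(1)}$.*

*Proof.* In the error bounds below, the exponents hidden in $n^{O(1)}$ do not depend on $C_0$.

**An averaging identity.** The probability that $\ell_i(p)\ell_i(p')<0$ is an even function $\nu(b_i)$. By the facts above, $\nu\lesssim\eta$, the function $\nu$ is $O(\eta)$-Lipschitz, and $\nu\gtrsim\eta/\sqrt d$ on $[-1,1]$. Thus the weight
$$\alpha(b)=1/\nu(\min(|b|,1))$$
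has magnitude and Lipschitz constant $O(d/\eta)$.

For a listed pair, let $I=\{i:\ell_i(p)\ell_i(p')<0\}$ and
$$F_{p,p'}=\sum_{i\in I}\alpha(b_i)c_i|\ell_i|.$$
The frequency of $i\in I$ is within $2\eta^{3/2}$ of $\nu(b_i)$. So the average of $F_{p,p'}$ over the list is within $n^{O(1)}\sqrt\eta$ of
$$\sum_i\nu(b_i)\alpha(b_i)c_i|\ell_i|.$$
On $B_d$, this sum differs from $f$ by an affine function of size $n^{O(1)}$. Indeed, $\nu(b_i)\alpha(b_i)=1$ if $|b_i|\le1$, and $|\ell_i|$ is affine on $B_d$ otherwise.

**Irregular pairs.** Call a pair *irregular* if either of the following holds:

- (a) $|\ell_i(p)|\le\eta^{3/2}$ or $|\ell_i(p')|\le\eta^{3/2}$ for some $i$;
- (b) $|\ell_i(p)|\le\eta$ and $|\ell_j(p)|\le\eta$ for some $i,j$ with $\min_\pm\|w_i\pm w_j\|>\sqrt\eta$.

Each of these $O(m^2)$ events is an intersection of at most four halfspaces and has probability $O(\eta^{3/2})$. For (b), this is because the two slabs meet in a parallelogram of area $O(\eta^2/\sqrt\eta)$.

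Irregular pairs therefore form a fraction $O(m^2\eta^{3/2})$ of the list. Since $|F_{p,p'}|\le n^{O(1)}/\eta$, replacing their terms by zero changes the average by $n^{O(1)}\sqrt\eta$.

**Regular pairs.** For a regular pair with $I\ne\emptyset$, choose signs so that $\ell_i(p)<0<\ell_i(p')$ for $i\in I$. Since (a) fails, $A_p$ and $A_{p'}$ are the exact affine pieces of $f$ at the two points. Hence
$$A_{p'}-A_p=2\sum_{i\in I}c_i\ell_i.$$
The failure of (a) also gives $\langle w_i,u\rangle>2\sqrt\eta$, so $\|w_i+w_j\|>\sqrt\eta$ for $i,j\in I$. Since (b) fails,
$$\|w_i-w_j\|\le\sqrt\eta,\qquad|b_i-b_j|\le\eta+\sqrt{d\eta}.$$

Fix $j\in I$ and put $\bar c=\sum_{i\in I}c_i$. On $B_d$, both
$$F_{p,p'}\qquad\text{and}\qquad\tfrac12\alpha(b_j)\operatorname{sign}(\bar c)\,|A_{p'}-A_p|$$
are within $n^{O(1)}/\sqrt\eta$ of $\alpha(b_j)\bar c\,|\ell_j|$. Pairs with $I\neq\emptyset$ form a fraction $O(m\eta)$ of the list. Replacing the first expression by the second therefore changes the average by $n^{O(1)}\sqrt\eta$.

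For $C_0$ large, the three errors sum to at most $1/n$. ∎

### C.3 The algorithm

Draw polynomially many examples, enough to see every atom of $H_{d,n}$ except with probability $e^{-n}$. Compute $A_p$ for every sample point $p$ whose $d$ translates also appear. Use as features $1,x_1,\dots,x_d$ and all the functions $|A_{p'}-A_p|$. There are polynomially many features, and they are polynomially bounded because $f$ is Lipschitz.

Run projected stochastic gradient descent with averaging on fresh examples, for the squared loss restricted to $B_d$. The problem is convex, with polynomially bounded radius and gradients. By Lemma 2, polynomially many steps give risk $O(\varepsilon)$ on $B_d$.

A test point outside $B_d$ comes from $H_d$, and nearest-neighbor prediction gives risk $O(\varepsilon)$ there. Clip all predictions to $[-n,n]$, so that the event of missing an atom contributes $O(n^2e^{-n})$. Rescaling $\varepsilon$ by a constant gives the required risk.

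The spacing $\eta^2$ is inverse-polynomial and $f$ is Lipschitz. Matching points and reading labels to polynomially many bits therefore adds only exponentially small errors. ∎

## D SQ lower bound

### D.1 Proof of Theorem 3

Let $T(t)=2\operatorname{dist}(t,\mathbb Z)$ and $f(x)=T(\langle w,x\rangle+b)$, where $w\sim\mathcal N(0,\ell^2r^{-2}I_d)$ and $b$ is uniform in $[0,1)$. With probability at least $15/16$ we have $\|w\|\le4\ell\sqrt d/r$. In that case $f$ agrees on $B_d$ with a network of the stated size.

If $\|x-x'\|>r$, the two phases modulo $1$ have joint density
$$1+2\sum_{j\ge1}e^{-2\pi^2j^2v}\cos\big(2\pi j(t-t')\big),\qquad v=\ell^2r^{-2}\|x-x'\|^2\ge\ell^2.$$
This is within $e^{-\ell^2}$ of $1$.

Let $U$ be uniform in $[0,1]$ and independent of $x$. For a query $\phi$, set $\bar\phi(x,y)=\phi(x,y)-\mathbb E_U\phi(x,U)$, so that $|\bar\phi|\le2$. Since $T$ maps a uniform phase to a uniform value, expanding the square gives
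$$\mathbb E_{w,b}\big(\mathbb E_x\bar\phi(x,f(x))\big)^2\le4\big(\kappa_D(r)+e^{-\ell^2}\big).\tag{D.1}$$

Let the oracle answer $\mathbb E\phi(x,U)$ whenever this answer is valid. For fixed internal randomness, these answers determine $q$ queries and an output $h$ that do not depend on $(w,b)$. Clip $h$ to $[0,1]$, and regard $(y-h(x))^2$ as one more query. Its value under $U$ is at least $1/12$.

If all $q+1$ answers are within $\tau$ of the truth, the error of $h$ is at least $1/24$, and the algorithm fails. Chebyshev's inequality and (D.1) therefore give
$$\frac23\cdot\frac{15}{16}\le\frac{4(q+1)\big(\kappa_D(r)+e^{-\ell^2}\big)}{\tau^2},$$
which implies the theorem. ∎

### D.2 Proof of Corollary 3

**Homogeneous families.** Apply Theorem 3 with $\ell=d/r+\ell_0$, for a large constant $\ell_0$. It gives $\kappa_{D_d}(r)\ge1/\mathrm{poly}(d,1/r)$. Some ball of radius $r$ centered in the support has at least this mass. For $r\le1/p(d)$, homogeneity then gives every such ball inverse-polynomial mass, so
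$$\mu_{D_d}(M,r)\le e^{-M/\mathrm{poly}(d,1/r)}.$$
Larger radii follow by monotonicity.

**A curve of large reach.** Let $m=d/2$ and $A=\lceil e^{m/200}\rceil$. Draw $a_1,\dots,a_m$ independently and uniformly from $\{-A,\dots,A\}$, and set
$$\gamma(t)=m^{-1/2}(\cos a_jt,\sin a_jt)_{j\le m},\qquad\rho(t)=\frac1m\sum_j\cos a_jt.$$
This curve lies on the unit sphere, has constant speed, and satisfies $\|\gamma(t)-\gamma(0)\|^2=2-2\rho(t)$. Shifts of $t$ act by isometries.

For $2\pi/A\le|t|\le\pi$, the bound on the Dirichlet kernel gives
$$|\mathbb E\rho(t)|\le\frac{\pi}{(2A+1)|t|}\le\frac14.$$
By Hoeffding's inequality, $\mathbb P(\rho(t)>3/8)\le e^{-m/128}$. The function $\rho$ is $A$-Lipschitz. A union bound over a grid of spacing $1/(8A)$ thus shows that, with probability $1-o(1)$,
$$\|\gamma(t)-\gamma(0)\|\ge1\qquad(2\pi/A\le|t|\le\pi).\tag{D.2}$$

Also with probability $1-o(1)$, at least $m/5$ frequencies satisfy $A/4\le|a_j|\le A/2$. For $|t|\le2\pi/A$, these give
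$$\|\gamma(t)-\gamma(0)\|^2=\frac4m\sum_j\sin^2\frac{a_jt}2\ge\frac{A^2t^2}{200}.\tag{D.3}$$
Fix frequencies satisfying both bounds. The curve is then embedded.

By Federer (1959, Theorem 4.18), its reach is
$$\inf_{x\ne x'}\frac{\|x'-x\|^2}{2\operatorname{dist}(x'-x,T_x)},$$
where $x,x'$ lie on the curve and $T_x$ is the tangent space at $x$. For pairs covered by (D.2), the ratio is at least $1/2$. For the others, $\|\gamma''\|\le A^2$ bounds the distance in the denominator by $A^2t^2/2$, and (D.3) gives a ratio of at least $1/200$.

Hence $\frac12\mathbf 1+\frac{\sqrt m}2\gamma$ lies in $[0,1]^d$ and has reach at least $\sqrt m/400\ge\sqrt d/600$.

Finally, (D.2) gives $\kappa_D(1/2)\le2/A$ for the uniform distribution $D$ on $\gamma$. Theorem 3 with $r=1/2$ and $\ell=\sqrt d$ yields $(q+1)/\tau^2\ge e^{\Omega(d)}$ for networks of size $O(d)$. The change to cube coordinates preserves this size bound. ∎
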